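# Positive Definite $\ell_1$ Penalized Estimation of Large Covariance Matrices at the Optimal Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive definite estimators of a sparse covariance matrix are needed most when the matrix is nearly singular, yet their theory in that case is stated in norms that hardly see small eigenvalues. We study the Wasserstein distance between the fitted and the true normal distribution, with no condition on the eigenvalues. The positive definite $\ell_1$ penalized estimator and its log-determinant variant can have squared error of order $n^{-1/2}$ per variable, however they are tuned. So can every repair of a correctly thresholded matrix. We add one convex term to the $\ell_1$ penalized criterion and prove that, with $p$ variables and $s$ nonzero covariances, the total squared error becomes $O\{(s+p)\log(np)/n\}$. This is the minimax rate in the usual high-dimensional range. The estimator is computable in polynomial time, adapts to $s$, and keeps the optimal Frobenius rate.

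**Keywords:** Bures–Wasserstein distance; Large covariance matrices; Minimax rate; Positive-definite estimation; Sparsity; von Neumann divergence.

## 1 Introduction

An estimated covariance matrix is often used as the covariance of a distribution, for example to simulate, to calibrate a test or to filter noise. When the dimension $p$ exceeds the sample size $n$ and the true matrix $\Sigma$ is sparse, the standard estimator thresholds the sample covariance matrix $S$ (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009). Thresholding is rate optimal in many norms (Cai and Zhou, 2012), but it may return an indefinite matrix.

Let $|X|_1$ be the sum of the absolute off-diagonal entries of $X$. Xue, Ma and Zou (2012) enforced positive definiteness by solving
$$
\min_{X\succeq\epsilon I}\ \tfrac12\|X-S\|_F^2+\lambda|X|_1. \tag{1}
$$
Related proposals use a log-determinant barrier (Rothman, 2012), nonconvex penalties (Liu, Wang and Zhao, 2014) or linear shrinkage (Choi et al., 2019). When $\Sigma$ has $s$ nonzero off-diagonal entries, Xue, Ma and Zou bounded the Frobenius error of (1) by $5\lambda(s+p)^{1/2}$, with $\lambda\asymp(\log p/n)^{1/2}$. They stressed that this needs no lower bound on the smallest eigenvalue of $\Sigma$. Under such a bound, thresholding is typically positive definite already.

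Their theorem leaves open whether the fitted *distribution* is accurate. To see the issue, let two variables be identical. Soft thresholding lowers their covariance by $\lambda$, which is harmless in the Frobenius norm. But their difference, which is zero, acquires a standard deviation of order $\lambda^{1/2}$.

This kind of error is measured by the quadratic Wasserstein distance $W(X,\Sigma)$ between $N(0,X)$ and $N(0,\Sigma)$. It is finite for singular matrices, and it equals the minimum of $\|X^{1/2}O-\Sigma^{1/2}\|_F$ over orthogonal $O$ (Bhatia, Jain and Lim, 2019). Put $H(X,\Sigma)=\|X^{1/2}-\Sigma^{1/2}\|_F$. The inequality of Araki and Yamagami (1981) gives
$$
W\le H\le\sqrt2\,W. \tag{2}
$$

When the eigenvalues are bounded away from zero and infinity, $W$ is equivalent to the Frobenius distance. For $s=dp$ the optimal order of $W^2/p$ is then $d\log p/n$. The results of Cai and Zhou (2012) on Bregman losses belong to this setting. Without eigenvalue conditions, the Frobenius theory gives only
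$$W^2/p\le p^{-1/2}\|X-\Sigma\|_F=O_P\{(d\log p/n)^{1/2}\},$$
by the inequality of Powers and Størmer (1970). We know of no better published bound for a polynomial-time estimator when $n<p$. For sparse precision matrices, efficient methods without condition number bounds have relied on further structure (Kelner et al., 2020).

In this paper we close the gap between the two rates. Our estimator is
$$
\hat\Sigma=\arg\min_{X\succeq\epsilon I}F(X),\qquad F(X)=\tfrac12\|X-S\|_F^2+\lambda|X|_1+\ell(X), \tag{3}
$$
where $\ell(X)=\operatorname{tr}X-\operatorname{tr}(S\log X)$. The problem is convex because the matrix logarithm is operator concave. We prove that, with high probability,
$$W(\hat\Sigma,\Sigma)\le 23\lambda(s+p)^{1/2},\qquad \lambda\asymp\{\log(np)/n\}^{1/2},$$
for every $\Sigma$ with variances at most one, singular or not. We also prove that this rate is optimal and that (1) cannot attain it.

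Up to a constant, $\ell$ is the von Neumann divergence, which is not new as a fitting criterion. It appears in structured covariance approximation (Georgiou, 2003), in matrix nearness problems (Dhillon and Tropp, 2007), and in models that are linear in $\log\Sigma$ (Zwiernik, 2023). Our main technical contribution is a curvature inequality for $\ell$ on $\ell_1$ balls. It holds when $n\ll p$, and its constants do not depend on $\Sigma$.

## 2 Dual Averaging Algorithm

We solve (3) by regularized dual averaging (Xiao, 2010). Let $(Y)_+$ be the Frobenius projection of a symmetric matrix $Y$ onto $\{X\succeq\epsilon I\}$, which raises all eigenvalues below $\epsilon$ to $\epsilon$.

For $X=V\operatorname{diag}(x_a)V^T$, put $\Phi_{ab}=(\log x_a-\log x_b)/(x_a-x_b)$, read as $1/x_a$ when $x_a=x_b$. A subgradient of $\lambda|X|_1+\ell(X)$ is
$$
g(X)=\lambda\operatorname{sign}(X)+I-V\{\Phi\circ(V^TSV)\}V^T,
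$$
where the sign is taken entrywise and set to zero on the diagonal.

**Algorithm 1.**

1. Set $X_1=(S)_+$ and $Y_0=0$.
2. For $k=1,2,\ldots$, compute
$$Y_k=\frac{k-1}{k+1}Y_{k-1}+\frac2{k+1}g(X_k),\qquad X_{k+1}=(S-Y_k)_+.$$
3. Return the iterate with the smallest value of $F$.

Each step needs one eigendecomposition, as does the alternating direction method for (1).

The form of $g$ also explains the choice of $\ell$. In the eigenbasis of $\Sigma$, entry $(a,b)$ of $S-\Sigma$ has size $(\sigma_a\sigma_b/n)^{1/2}$. At $X=\Sigma$ we have $\Phi_{ab}\le(\sigma_a\sigma_b)^{-1/2}$. So $\ell$ weights small eigenvalues heavily, while the noise in its gradient stays of order $n^{-1/2}$.

## 3 Examples

Before analyzing (3), we show in two models that the slow rate of the earlier methods is real. The observations are independent $N(0,\Sigma)$ vectors, and $S=n^{-1}\sum_kx_kx_k^T$. Both models have $s\le2p$, so by Theorem 4 below our estimator has $W^2=O_P\{p\log(np)/n\}$.

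### 3.1 Penalized least squares

**Model 1.** $\Sigma$ is block diagonal with $2\times2$ blocks. Each block has unit variances and correlation $1-\theta$, where $0\le\theta\le1/(32\sqrt n)$.

**Theorem 1.** *In Model 1 let $16\le n\le p/16$. With probability at least $1-C/p$, simultaneously for all $\lambda,\tau,\epsilon\ge0$, the minimizer $X$ of*
$$\tfrac12\|X-S\|_F^2+\lambda|X|_1-\tau\log\det X$$
*over $X\succeq\epsilon I$ satisfies $W^2(X,\Sigma)\ge p/(128\sqrt n)$.*

Thus no choice of tuning parameters rescues (1) or the log-determinant estimator.

### 3.2 Repairs of a thresholded matrix

One might blame the bias of the $\ell_1$ penalty. The next model shows that removing this bias is not enough, even when the support is known.

**Model 2.** Let $L_5$ be the Laplacian of the cycle on five vertices. For $\theta\in\{0,1\}^{p/5}$, the matrix $\Sigma_\theta$ is block diagonal with blocks $L_5/4+\theta_bn^{-1/2}I_5$. All these matrices have the same support.

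**Theorem 2.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$. If an estimator $X\succeq0$ depends on the data only through the entries of $S$ on the true support, then*
$$\max_\theta\ \Pr\nolimits_\theta\{W^2(X,\Sigma_\theta)\ge cp/\sqrt n\}\ge c.$$

Suppose that a fixed threshold removes all null entries with probability tending to one. The theorem then applies to every function of the thresholded matrix, whatever the thresholding rule and the method of repair. A fast estimator must use sample covariances whose population values are zero.

## 4 Theoretical properties

### 4.1 Convergence analysis of the algorithm

**Theorem 3.** *Let $L=\lambda p+\sqrt p+\|S\|_F/\epsilon$. After $k$ steps, the output $X$ of Algorithm 1 satisfies $F(X)-F(\hat\Sigma)\le16L^2/(k+1)$.*

The statistical theory needs only an optimization error of $p\lambda^2$, and it allows $\epsilon=\min(\lambda^2,\lambda/4)$. The number of steps is therefore polynomial in $n$, $p$ and $\|S\|_F$.

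### 4.2 Statistical analysis of the estimator

Write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|$ for the spectral norm. Let $\|X\|_1=\sum_{i,j}|X_{ij}|$, with the diagonal included. Assume that $n,p\ge2$ and
$$\delta=\{\log(np)/n\}^{1/2}\le1.$$

Our tail condition is that $S=\Sigma^{1/2}(I+\Xi)\Sigma^{1/2}$, where $I+\Xi\succeq0$ and
$$
\Pr\big\{|\langle\Xi,T\rangle|>K\big(\|T\|_F\sqrt{u/n}+\|T\|u/n\big)\big\}\le2e^{-u} \tag{4}
$$
for every symmetric $T$ and every $u>0$. Normal samples satisfy (4) with $K=2$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it also holds for any linear image of a vector of independent standardized sub-Gaussian variables. In that case $K$ depends only on their sub-Gaussian norms.

Define the population divergence
$$D(X)=\operatorname{tr}(\Sigma\log\Sigma-\Sigma\log X-\Sigma+X),$$
with $0\log0=0$. The analysis rests on the following lemma, which assumes nothing about $\Sigma$ beyond $\Sigma\succeq0$.

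**Lemma 1.** *Assume (4). Fix $M,\epsilon,\rho>0$ and put $A=\Sigma+\epsilon I$. There is a constant $C_0=C_0(K,M)$ such that, with probability at least $1-(np)^{-M}$,*
$$
\ell(X)-\ell(A)\ge\tfrac12D(X)-p\epsilon-C_0\delta\rho
$$
*for all $X\succeq A/2$ with $\|X-A\|_1\le\rho$.*

Our main result is an oracle inequality in terms of
$$
\mathcal R=p\lambda^2+\sum_{i\ne j}\min(\lambda^2,\lambda|\Sigma_{ij}|).
$$

**Theorem 4.** *Assume (4) and $\max_j\Sigma_{jj}\le1$, and fix $M>0$. There is a constant $C_1=C_1(K,M)$ with the following property. Let $\lambda\ge C_1\delta$ and $0<\epsilon\le\min(\lambda^2,\lambda/4)$. Then, with probability at least $1-2(np)^{-M}$,*
$$
W(\hat\Sigma,\Sigma)\le\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F\le23\,\mathcal R^{1/2},\qquad\|\hat\Sigma-\Sigma\|_F\le15\,\mathcal R^{1/2}.
$$
*The same bounds hold for every $X\succeq\epsilon I$ with $F(X)\le F(\hat\Sigma)+p\lambda^2$.*

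If $\Sigma$ has $s$ nonzero off-diagonal entries, in any arrangement, then $\mathcal R\le\lambda^2(s+p)$. If $\sum_{i\ne j}|\Sigma_{ij}|^q\le s_q$ for some $0<q\le1$, then $\mathcal R\le p\lambda^2+s_q\lambda^{2-q}$. Neither the smallest nor the largest eigenvalue of $\Sigma$ enters the bounds or the tuning.

Let $\mathcal U(s)$ be the set of covariance matrices with variances at most one and at most $s$ nonzero off-diagonal entries.

**Theorem 5.** *Fix $0<\nu<1$. Suppose that the data are normal, $p\le s\le p^{2-\nu}$ and $p\ge p_0(\nu)$. Then every estimator $X\succeq0$ satisfies*
$$
\sup_{\Sigma\in\mathcal U(s)}\Pr\big\{W^2(X,\Sigma)\ge c_\nu\min(p,\ s\log p/n)\big\}\ge\tfrac12 .
$$

The zero matrix always has $W^2\le p$. Hence, in the range of Theorem 5 and for $\log n=O(\log p)$, the minimax order of $W^2$ is exactly $\min(p,s\log p/n)$. The estimator (3) attains it whenever $s\log p/n\le p$. The lower bound is a standard packing argument, like those for the Frobenius loss (Rigollet and Tsybakov, 2012), and it uses only well-conditioned matrices. So singular and nearly singular matrices cost only a constant factor, even in polynomial time.

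Theorem 4 also controls plug-in filters. Suppose that a new centered signal with covariance $\Sigma$ is observed in independent white noise of variance $t$. The best linear filter is $\Sigma(\Sigma+tI)^{-1}$.

**Corollary 1.** *On the event of Theorem 4, simultaneously for all $t>0$, the mean squared error of the filter $\hat\Sigma(\hat\Sigma+tI)^{-1}$ exceeds that of the best linear filter by at most $3\cdot23^2\,\mathcal R$.*

## 5 Conclusions

A positive definiteness constraint makes a sparse estimate a valid covariance matrix, but the resulting distribution can converge at only the square root of the optimal rate. Adding the term $\operatorname{tr}X-\operatorname{tr}(S\log X)$ restores the optimal rate, keeps the problem convex, and needs no eigenvalue condition.

Some questions remain. Condition (4) concerns the joint distribution, so it is stronger than the marginal tail conditions that suffice for the Frobenius loss. We have not studied support recovery or the spectral norm error of (3). Our constants and iteration bound are conservative, and the finite-sample performance has yet to be examined numerically.

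## Appendix: Technical Proofs

Constants $C$ depend at most on $K$ and $M$. We use two elementary facts. First, for an orthogonal projection $P$,
$$
H(X,\Sigma)\ge\|(X^{1/2}-\Sigma^{1/2})P\|_F\ge\langle P,X\rangle^{1/2}-\langle P,\Sigma\rangle^{1/2}. \tag{5}
$$
Second, let $(\sigma_a,u_a)$ and $(x_b,v_b)$ be the eigenpairs of $\Sigma$ and $X\succ0$. Put $w_{ab}=(u_a^Tv_b)^2$, as in Nussbaum and Szkoła (2009). Since $\log y\ge2(1-y^{-1/2})$,
$$
D(X)=\sum_{a,b}w_{ab}\Big(\sigma_a\log\frac{\sigma_a}{x_b}-\sigma_a+x_b\Big)\ge\sum_{a,b}w_{ab}(\sqrt{\sigma_a}-\sqrt{x_b})^2=H^2(X,\Sigma). \tag{6}
$$

**Proof of Theorem 1.** Call a block $\{i,j\}$ good if $(S_{ii}+S_{jj})/2\ge1/4$. The blocks are independent, and by Chebyshev's inequality each is good with probability at least $7/9$. Also $\operatorname{var}(\operatorname{tr}S)\le4p/n$. So with probability at least $1-C/p$, at least $p/4$ blocks are good and $\operatorname{tr}S\ge3p/4$. We work on this event.

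The optimality conditions give $X=S-\lambda Z+\Lambda$. Here $\Lambda\succeq0$ collects the multiplier and the barrier term, and $Z$ is a subgradient of $|\cdot|_1$ at $X$. Since $Z$ has zero diagonal, $X_{ii}\ge S_{ii}$.

Suppose that $\lambda\le1/(4\sqrt n)$, and let $P$ project onto the range of $S$. Then
$$\langle P,X\rangle\ge\operatorname{tr}S-\lambda\|P\|_F\|Z\|_F\ge 3p/4-\lambda\sqrt n\,p\ge p/2,$$
while $\langle P,\Sigma\rangle\le2n\le p/8$. By (5), $H^2\ge p/8$.

Suppose that $\lambda>1/(4\sqrt n)$. For each block put $u=(e_i-e_j)/\sqrt2$. If $X_{ij}>0$, then $u^TXu\ge\lambda Z_{ij}=\lambda$. Otherwise $u^TXu\ge(S_{ii}+S_{jj})/2$. Let $P$ project onto the span of these vectors $u$. Then $\langle P,X\rangle\ge p/(16\sqrt n)$ and $\langle P,\Sigma\rangle=p\theta/2\le p/(64\sqrt n)$. By (5), $H^2\ge p/(64\sqrt n)$.

In both cases (2) completes the proof. ∎

**Proof of Theorem 2.** For one block, let $Y\in\mathbb R^{10}$ list the entries of $\sqrt n(S-L_5/4)$ on the diagonal and on the five edges. Its mean is $\theta_bv$, where $v$ indicates the diagonal coordinates. For either value of $\theta_b$, the vector $Y-\theta_bv$ converges in law to the same $N(0,\Omega)$.

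The matrix $\Omega$ is nonsingular. Indeed, a null vector of $\Omega$ corresponds to a symmetric $T$ that vanishes on the non-edges and satisfies $L_5^{1/2}TL_5^{1/2}=0$. The last equation forces $T=\mathbf 1w^T+w\mathbf 1^T$ for some $w$. Thus $w_i+w_j=0$ on every non-edge. The non-edges form a cycle of length five, so $w=0$.

A vector with components in the second Wiener chaos that converges in law to a nondegenerate normal vector also converges in total variation (Nourdin and Poly, 2013). So for large $n$ the two laws of $Y$ are at total variation distance at most $1-2c_0$, for an absolute constant $c_0>0$.

Let $u_b$ be the normalized indicator of block $b$, so that $\|\Sigma_\theta^{1/2}u_b\|=\theta_bn^{-1/4}$. Let $\hat\theta_b\in\{0,1\}$ be nearest to $n^{1/4}\|X^{1/2}u_b\|$. Then
$$H^2(X,\Sigma_\theta)\ge\sum_b\|(X^{1/2}-\Sigma_\theta^{1/2})u_b\|^2\ge\frac{\#\{b:\hat\theta_b\ne\theta_b\}}{4\sqrt n}.$$
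Under the uniform prior on $\theta$ the blocks are independent, so each $\hat\theta_b$ is wrong with probability at least $c_0$. The fraction of errors is therefore at least $c_0/2$ with probability at least $c_0/2$. Now apply (2). ∎

**Proof of Theorem 3.** Put $\phi=\lambda|\cdot|_1+\ell$. On the feasible set $0<\Phi_{ab}\le1/\epsilon$, so $\|g\|_F\le L$ and $\phi$ is $L$-Lipschitz. Let $a_k=k(k+1)/2$. The iterate $X_{k+1}$ minimizes, over the feasible set, the $a_k$-strongly convex function
$$
\Psi_k(X)=\sum_{i\le k}i\big\{\tfrac12\|X-S\|_F^2+\phi(X_i)+\langle g(X_i),X-X_i\rangle\big\}\le a_kF(X).
$$
Let $\psi_k$ be the minimum value, with $\psi_0=0$, and let $z=\|X_{k+1}-X_k\|_F$. Then
$$
\psi_k\ge\psi_{k-1}+kF(X_{k+1})+\tfrac12a_{k-1}z^2-2kLz\ge\psi_{k-1}+kF(X_{k+1})-8L^2.
$$
The last step minimizes over $z$ when $k\ge2$, and uses $z\le L$ when $k=1$. Summing gives $\sum_{i\le k}iF(X_{i+1})\le a_kF(\hat\Sigma)+8kL^2$. Divide by $a_k$. ∎

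The proof of Lemma 1 needs two further lemmas. Write $r_j(E)=\sum_i|E_{ij}|$.

**Lemma 2.** *Let $E$ be symmetric, with $\delta r_j(E)\le1$ for all $j$ and $\sum_j\{\delta r_j(E)\}^{3/2}\le h$. For each $0<\eta<1$ there is a symmetric $E'$ with $\|E-E'\|\le\eta$ and at most $Ch/(\eta\delta)^2$ nonzero entries.*

*Proof.* We use the following theorem of Cohen, Nelson and Woodruff (2016), which extends one of Batson, Spielman and Srivastava (2012). Suppose that $B=\sum_ev_ev_e^T$ satisfies $\|B\|\le\beta$ and $\operatorname{tr}B\le k\beta$, with $k\ge1$. Then for each $0<\theta<1$, some reweighted sum of at most $Ck/\theta^2$ of the terms is within $\theta\beta$ of $B$ in spectral norm. For $\theta\ge1$ the empty sum does this.

Put row $j$ in class $l\ge0$ if $2^{-l-1}<\delta r_j(E)\le2^{-l}$, and let $m_l$ be the size of class $l$. Write $E=\sum_lE_l$, where $E_l$ keeps the entries for which the smaller of the row class and the column class is $l$. With $\beta_l=2^{-l}/\delta$, we have $r_j(E_l)\le\beta_l$ for all $j$, and $\|E_l\|_1\le2m_l\beta_l$.

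Let $s_{ij}$ be the sign of $E_{ij}$, and define
$$
B_l^\pm=\tfrac14\sum_{i,j}|(E_l)_{ij}|\,(e_i\pm s_{ij}e_j)(e_i\pm s_{ij}e_j)^T.
$$
Then $B_l^+-B_l^-=E_l$ and $B_l^++B_l^-=\operatorname{diag}\{r_j(E_l)\}$. For each nonempty class, apply the cited theorem to both matrices with $\beta=\beta_l$, $k=2m_l$ and $\theta\beta_l=\eta2^{-l/4}/13$. The errors sum to less than $\eta$. The total number of terms is at most
$$C(\eta\delta)^{-2}\sum_lm_l2^{-3l/2}\le C'h/(\eta\delta)^2,$$
and each term has at most four nonzero entries. ∎

Call a symmetric $\Delta$ *admissible* if $A+\Delta\succeq A/2$. For $t>0$ put
$$G_t=(A+tI)^{-1},\qquad R_t=(A+\Delta+tI)^{-1},\qquad\zeta_t=G_t(S-\Sigma)G_t.$$
The resolvent identity gives
$$
Q_t:=R_t-G_t+G_t\Delta G_t=G_t\Delta R_t\Delta G_t=(R_t-G_t)R_t^{-1}(R_t-G_t)\succeq0. \tag{7}
$$
Define also
$$
b_t=\sum_{i,j}|(\zeta_t)_{ij}|\,|\Delta_{ij}|,\qquad
c_t=\sum_j\min\Big\{1,\Big(\frac{\delta r_j(\Delta)}t\Big)^{3/2}\Big\}+\sum_{i,j}\min\Big\{\delta^2,\frac{\Delta_{ij}^2}{t^2}\Big\}.
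$$
Integrating term by term gives
$$
\int_0^\infty c_t\,dt=5\delta\|\Delta\|_1. \tag{8}
$$
This identity lets us add up errors over all scales $t$ without losing a logarithm.

**Lemma 3.** *Fix $t>0$. With probability at least $1-(np)^{-M-2}$, every admissible $\Delta$ satisfies*
$$
\langle S,Q_t\rangle\ge\tfrac12\langle\Sigma,Q_t\rangle-b_t-Cc_t. \tag{9}
$$
*If $\max_{i,j}|\Delta_{ij}|\le\delta t$, then (9) holds surely.*

*Proof.* Dividing $S,\Sigma,A,\Delta$ by $t$, we may take $t=1$ and drop the subscript. Put $B=A+I=G^{-1}$. For admissible $\Delta$,
$$
\Sigma+I\preceq B\preceq2(B+\Delta),\qquad B+\Delta\succeq I,\qquad G\Sigma G\preceq I. \tag{10}
$$
If all $|\Delta_{ij}|\le\delta$, then (7) and (10) give $\langle\Sigma,Q\rangle\le\|\Delta\|_F^2\le c$. As $\langle S,Q\rangle\ge0$, (9) follows.

Otherwise $c\ge\delta^2$. It therefore suffices to prove, for each $h=2^l\delta^2$ with $l\ge0$, that (9) holds with $h$ in place of $c$ on the set
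$$\mathcal D_h=\{\Delta\text{ admissible}:c\le h\}.$$
Fix $\kappa=1/56$.

*Step 1: a partition of $\mathcal D_h$.* Let $J=\{j:\delta r_j(\Delta)>1\}$, so that $|J|\le h$. Let $\Delta^\circ$ be $\Delta$ with the rows and columns in $J$ set to zero. Round the entries of $\Delta^\circ$ toward zero to multiples of $\delta$, call the result $\Delta'$, and put $E=\Delta^\circ-\Delta'$. Then
$$
|\Delta_{ij}-E_{ij}|\le|\Delta_{ij}|,\qquad\delta r_j(E)\le1,\qquad\|E\|_F^2+\sum_j\{\delta r_j(E)\}^{3/2}\le h. \tag{11}
$$
The matrix $\Delta'$ has at most $h/\delta^2$ nonzero entries, each of size at most $1/\delta$.

Apply Lemma 2 to $E$ with $\eta=\kappa/4$, and round the result toward zero to multiples of $\kappa/(4p)$. This gives a matrix $E'$ with $\|E-E'\|\le\kappa/2$. It has at most $Ch/\delta^2$ nonzero entries, each of size at most $2/\delta$.

Each nonzero entry of $\Delta'$ or $E'$ has at most $(np)^C$ possible positions and values. So the triple $(J,\Delta',E')$ takes at most $(np)^{Ch/\delta^2}=e^{Cnh}$ values. Partition $\mathcal D_h$ according to this triple. In each cell fix a nonrandom representative $\Delta^*$, with remainder $E^*$. For $\Delta$ in that cell, the matrix $\tilde E=E-E^*$ agrees with $\Delta-\Delta^*$ on $J^c\times J^c$, vanishes elsewhere, and satisfies
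$$\|\tilde E\|\le\kappa,\qquad\|\tilde E\|_F^2\le4h.$$

*Step 2: a one-sided approximation of $R$.* Let $U$ and $V$ be the inverses of the $J^c\times J^c$ blocks of $B+\Delta^*$ and $B+\Delta$, padded with zeros. The matrix $R^{-1/2}(R-V)R^{-1/2}$ is an orthogonal projection of rank $|J|$. By (10), it follows that $0\preceq V\preceq R\preceq I$ and $\langle\Sigma,R-V\rangle\le2|J|$. In the same way $0\preceq U\preceq(B+\Delta^*)^{-1}$. Hence $U\preceq2G$ and $U\Sigma U\preceq2U\preceq2I$.

Since $U(B+\Delta)U=U+U\tilde EU$, we have
$$
\Gamma:=(U-R)(B+\Delta)(U-R)=R-U+U\tilde EU=(R-V)+U\tilde EV\tilde EU.
$$
The last equality is the resolvent identity on the block $J^c$. Therefore
$$
\Gamma\succeq0,\qquad\langle\Sigma,\Gamma\rangle\le2|J|+2\|\tilde E\|_F^2\le10h. \tag{12}
$$

Put $Z=U-G$ and $q=\langle\Sigma,ZBZ\rangle$. Both depend only on the cell, and $\|B^{1/2}ZB^{1/2}\|\le1$. Writing $Z=(U-R)+(R-G)$ and using (7), (10) and (12), we get
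$$
q\le4\langle\Sigma,\Gamma\rangle+4\langle\Sigma,Q\rangle\le40h+4\langle\Sigma,Q\rangle. \tag{13}
$$

*Step 3: concentration.* We first need a standard bound on sparse eigenvalues. Let $k=\min(p,\lceil\delta^{-2}\rceil)$. Take a $1/4$-net of the unit sphere on each set of $k$ coordinates, with at most $(9p)^k\le e^{Cn}$ points in all. Apply (4) to these points with $u$ a large multiple of $n$. Except with probability $\frac12(np)^{-M-2}$, we obtain $v^TGSGv\le C\|v\|^2$ for all $k$-sparse $v$.

Sort the coordinates of a general $v$ by size and split them into groups of $k$. The triangle inequality then gives $v^TGSGv\le C(\|v\|^2+\delta^2\|v\|_1^2)$. Applying this to the columns of any $E$ that satisfies (11), we obtain
$$
\langle S+\Sigma,GE^2G\rangle\le Ch. \tag{14}
$$

Next we apply (4) to three matrices in each cell, with $u$ a large multiple of $nh$. Since $nh=2^l\log(np)$, the failure probabilities summed over all cells and all $l$ are at most $\frac12(np)^{-M-2}$.

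The first two matrices are $\Sigma^{1/2}Z\Sigma^{1/2}$ and $\Sigma^{1/2}ZBZ\Sigma^{1/2}$. Both have spectral norm at most one and squared Frobenius norm at most $q$. Using $Z^2\preceq ZBZ$, we get
$$
|\langle S-\Sigma,Z\rangle|\le\kappa q+Ch,\qquad\langle S+\Sigma,Z^2\rangle\le3q+Ch. \tag{15}
$$

For the third, let $T=\Sigma^{1/2}GE^*G\Sigma^{1/2}$, so that $\|T\|_F^2\le h$. Split it spectrally as $T_1+T_2$, where $T_1$ keeps the eigenvalues in $[-1,1]$. By (4), $|\langle\Xi,T_1\rangle|\le Ch$. Since $\pm T_2\preceq T^2$ and $I+\Xi\succeq0$,
$$|\langle\Xi,T_2\rangle|\le\langle(I+\Xi)+I,T^2\rangle\le\langle S+\Sigma,G(E^*)^2G\rangle\le Ch,$$
by (10) and (14). Thus
$$
|\langle\zeta,E^*\rangle|=|\langle\Xi,T\rangle|\le Ch. \tag{16}
$$

*Step 4: conclusion.* Let $N=Z\tilde EG+G\tilde EZ+Z\tilde EZ$, so that $U\tilde EU=G\tilde EG+N$. We have
$$\pm N\preceq2\kappa Z^2+\kappa^{-1}G\tilde E^2G,\qquad\tilde E^2\preceq2E^2+2(E^*)^2.$$
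So (14) and (15) give $|\langle S-\Sigma,N\rangle|\le6\kappa q+Ch$. By Step 2,
$$
Q=Z+G(\Delta-E)G+GE^*G-N+\Gamma.
$$
Take the inner product with $S-\Sigma$. The first three terms are controlled by (15), (11) and (16). For the last term, $\langle S,\Gamma\rangle\ge0$ and (12) give $\langle S-\Sigma,\Gamma\rangle\ge-10h$. Hence, by (13),
$$
\langle S-\Sigma,Q\rangle\ge-7\kappa q-b-Ch\ge-28\kappa\langle\Sigma,Q\rangle-b-C'h.
$$
Since $28\kappa=1/2$, the lemma follows. ∎

**Proof of Lemma 1.** We use three events, each of probability at least $1-(np)^{-M-1}$.

First, put $y_i(t)=\Sigma^{1/2}G_te_i$. Then $(\zeta_t)_{ij}=y_i^T\Xi y_j$ and
$$\int_0^\infty\|y_i(t)\|^2dt=(\Sigma A^{-1})_{ii}\le1.$$
By (4), the $L^m$ norm of $(\zeta_t)_{ij}$ is at most $C\|y_i\|\|y_j\|(\sqrt{m/n}+m/n)$. By the inequalities of Minkowski and Cauchy–Schwarz, the $L^m$ norm of $\int_0^\infty|(\zeta_t)_{ij}|dt$ is at most $C(\sqrt{m/n}+m/n)$. Take $m=(M+3)\log(np)$. Markov's inequality and a union bound over $(i,j)$ give an event on which
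$$
\int_0^\infty b_t\,dt\le C\delta\|\Delta\|_1\quad\text{for all }\Delta. \tag{17}
$$

Second, (4) gives an event on which $\operatorname{tr}(I+\Xi)\le Cp$. On it, for all $t$ and all admissible $\Delta$,
$$
\langle S-\Sigma,Q_t\rangle\ge-\langle S,G_t\rangle-\langle\Sigma,R_t\rangle-b_t\ge-Cp-b_t. \tag{18}
$$

Third, let $\mathcal B$ be the set of $t\in(0,\rho/\delta]$ at which (9) fails for some admissible $\Delta$. Both sides of (9) are continuous in $\Delta$, so this failure is jointly measurable in $t$ and the data. By Lemma 3 and Fubini's theorem, the expected length of $\mathcal B$ is at most $(np)^{-M-2}\rho/\delta$. Since $p/\delta^2\le np$, Markov's inequality gives an event on which this length is at most $\delta\rho/p$.

Now let $\Delta=X-A$ be admissible with $\|\Delta\|_1\le\rho$. For $t>\rho/\delta$, (9) holds surely. Integrate (18) over $\mathcal B$ and (9) over its complement, and use (8) and (17). With $\bar Q=\int_0^\infty Q_t\,dt$, we obtain
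$$
\langle S,\bar Q\rangle\ge\tfrac12\langle\Sigma,\bar Q\rangle-C\delta\rho. \tag{19}
$$

Next, $\log A-\log X=\int_0^\infty(R_t-G_t)dt$ and $\int_0^\infty G_t\Sigma G_t\,dt=I-\epsilon A^{-1}$. Put $a=\epsilon\operatorname{tr}(A^{-1}\Delta)$, and note that $a\ge-p\epsilon/2$. Then
$$
\ell(X)-\ell(A)=a+\langle S,\bar Q\rangle-\int_0^\infty\langle\zeta_t,\Delta\rangle\,dt,\qquad D(X)-D(A)=a+\langle\Sigma,\bar Q\rangle.
$$
Together with (17) and (19), these identities give
$$\ell(X)-\ell(A)\ge\tfrac12\{a+D(X)-D(A)\}-C\delta\rho.$$
Finally $D(A)\le p\epsilon$, which proves the lemma. ∎

We shall apply Lemma 1 at a midpoint, a device familiar from likelihood theory (van de Geer, 2000). The next lemma takes us back from the midpoint.

**Lemma 4.** *If $Y\succ0$ and $X=(Y+\Sigma)/2$, then $H^2(Y,\Sigma)\le18H^2(X,\Sigma)$.*

*Proof.* Put $P=Y^{1/2}+\Sigma^{1/2}$ and $N=Y^{1/2}-\Sigma^{1/2}$. Then
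$$Y-\Sigma=\tfrac12(PN+NP),\qquad Y+\Sigma=\tfrac12(P^2+N^2).$$
Let $T=2\int_0^\infty e^{-uP}Ne^{-uP}du$, which solves $PT+TP=2N$. Thus $\langle Y-\Sigma,T\rangle=\|N\|_F^2$.

Since $\pm N\preceq P$, we have $\|T\|\le1$. In an eigenbasis of $P$, with eigenvalues $\pi_i$, we have $T_{ij}=2N_{ij}/(\pi_i+\pi_j)$. This gives $\operatorname{tr}(T^2P^2)\le2\|N\|_F^2$. Therefore
$$\operatorname{tr}\{T^2(X+\Sigma)\}\le\tfrac32\operatorname{tr}\{T^2(Y+\Sigma)\}\le\tfrac94\|N\|_F^2.$$
Write $X-\Sigma=(X^{1/2}-\Sigma^{1/2})X^{1/2}+\Sigma^{1/2}(X^{1/2}-\Sigma^{1/2})$. By the Cauchy–Schwarz inequality,
$$
\tfrac12\|N\|_F^2=\langle X-\Sigma,T\rangle\le H(X,\Sigma)\big[2\operatorname{tr}\{T^2(X+\Sigma)\}\big]^{1/2}\le\tfrac3{\sqrt2}H(X,\Sigma)\|N\|_F.
$$
As $\|N\|_F=H(Y,\Sigma)$, the claim follows. ∎

**Proof of Theorem 4.** Take $C_1\ge4C_0$, and large enough that (4) gives $\max_{i,j}|S_{ij}-\Sigma_{ij}|\le\lambda/4$ with probability at least $1-(np)^{-M}$. We work on this event and on the event of Lemma 1 with $\rho=28\mathcal R/\lambda$. The matrix $A=\Sigma+\epsilon I$ is feasible, and the entries of $A-S$ are at most $\lambda/2$ in size.

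Let $\mathcal A$ consist of the diagonal positions and the positions where $|\Sigma_{ij}|>\lambda$. Then $\mathcal R=\lambda^2|\mathcal A|+\lambda\|\Sigma_{\mathcal A^c}\|_1$. For $f=F-\ell$ and any symmetric $\Delta$,
$$
\begin{aligned}
f(A+\Delta)-f(A)&\ge\tfrac12\|\Delta\|_F^2+\tfrac\lambda2\|\Delta\|_1-2\lambda\|\Delta_{\mathcal A}\|_1-2\lambda\|\Sigma_{\mathcal A^c}\|_1\\
&\ge\tfrac14\|\Delta\|_F^2+\tfrac\lambda2\|\Delta\|_1-4\mathcal R.
\end{aligned} \tag{20}
$$
The second step uses $2\lambda\|\Delta_{\mathcal A}\|_1\le\|\Delta\|_F^2/4+4\lambda^2|\mathcal A|$.

Let $\hat X$ be feasible with $F(\hat X)\le F(\hat\Sigma)+p\lambda^2$. Put
$$\alpha=\min\{1/2,\ \rho/\|\hat X-A\|_1\},\qquad\Delta=\alpha(\hat X-A),\qquad X=A+\Delta.$$
Then $X\succeq A/2$ and $\|\Delta\|_1\le\rho$. Convexity gives $F(X)\le F(A)+\mathcal R$. Adding (20) to the bound of Lemma 1, and using $p\epsilon\le\mathcal R$, we obtain
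$$
\tfrac14\|\Delta\|_F^2+\tfrac\lambda2\|\Delta\|_1+\tfrac12D(X)\le6\mathcal R+\lambda\rho/4=13\mathcal R.
$$
In particular $\|\Delta\|_1<\rho$, so $\alpha=1/2$. Hence
$$\|\hat X-\Sigma\|_F\le2(52\mathcal R)^{1/2}+\epsilon\sqrt p\le15\mathcal R^{1/2}.$$
Moreover, $X$ is the midpoint of $\hat X+\epsilon I$ and $\Sigma$, and $H^2(X,\Sigma)\le26\mathcal R$ by (6). Since $H^2(\hat X,\hat X+\epsilon I)\le p\epsilon$, Lemma 4 gives
$$H(\hat X,\Sigma)\le(18\cdot26\,\mathcal R)^{1/2}+(p\epsilon)^{1/2}\le23\mathcal R^{1/2}.\qquad∎$$

**Proof of Theorem 5.** Put $d=\lfloor s/p\rfloor$, $b=\lfloor p/(2d)\rfloor$ and $m=bd$. For large $p$ we have $m\ge p/4$ and $\log b\ge\max\{7,(\nu/2)\log p\}$.

Consider the $m\times m$ matrices made of $d^2$ blocks, each a $b\times b$ permutation matrix. Each has $md$ ones, and there are $(b!)^{d^2}\ge(b/e)^{md}$ of them. At most $2^{md}b^{md/2}$ of them share more than half of their ones with a given member. A greedy choice therefore gives a family of log-cardinality at least $(md/4)\log b$ in which any two members share at most half of their ones.

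Each member defines a $d$-regular bipartite graph. Every such graph has a signed adjacency matrix $T$ with $\|T\|\le2\sqrt d$ (Marcus, Spielman and Srivastava, 2015). Pad $T$ with zeros to size $p\times p$, and set
$$\Sigma_T=I/2+aT,\qquad a^2=\tfrac1{64}\min(\log b/n,\ 1/d).$$
Then $\Sigma_T\in\mathcal U(s)$, and its eigenvalues lie in $[1/4,3/4]$.

For $|x|\le1/2$ we have $x-\log(1+x)\le x^2$. So the Kullback–Leibler divergence of the sample under $\Sigma_T$ from the sample under $I/2$ is at most $4na^2md\le(md/16)\log b$. By Fano's inequality, every rule for identifying $T$ has worst-case error probability at least $1/2$.

For distinct members, (2) gives
$$2a^2md\le\|\Sigma_T-\Sigma_{T'}\|_F^2\le4H^2(\Sigma_T,\Sigma_{T'})\le8W^2(\Sigma_T,\Sigma_{T'}).$$
Thus, for some $T$, the estimator has $W^2\ge a^2md/16$ with probability at least $1/2$. Since $md\ge s/8$ and $m\ge p/4$, the theorem follows. ∎

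**Proof of Corollary 1.** Use the notation of (6) with $X=\hat\Sigma$. The excess mean squared error is
$$
\big\|\{X(X+tI)^{-1}-\Sigma(\Sigma+tI)^{-1}\}(\Sigma+tI)^{1/2}\big\|_F^2=\sum_{a,b}w_{ab}\frac{t^2(x_b-\sigma_a)^2}{(x_b+t)^2(\sigma_a+t)}.
$$
We have $(x-\sigma)^2\le2(x+\sigma)(\sqrt x-\sqrt\sigma)^2$ and $t^2(x+\sigma)\le\frac54(x+t)^2(\sigma+t)$. So the sum is at most $3H^2(\hat\Sigma,\Sigma)$. ∎

## References

Araki, H. and Yamagami, S. (1981), "An inequality for Hilbert–Schmidt norm," *Comm. Math. Phys.*, 81, 89–96.

Batson, J., Spielman, D., and Srivastava, N. (2012), "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 41, 1704–1721.

Bhatia, R., Jain, T., and Lim, Y. (2019), "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, 37, 165–191.

Bickel, P. and Levina, E. (2008), "Covariance regularization by thresholding," *Ann. Statist.*, 36, 2577–2604.

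Cai, T. and Zhou, H. (2012), "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Statist.*, 40, 2389–2420.

Choi, Y.-G., Lim, J., Roy, A., and Park, J. (2019), "Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage," *J. Multivariate Anal.*, 171, 234–249.

Cohen, M., Nelson, J., and Woodruff, D. (2016), "Optimal approximate matrix product in terms of stable rank," *Proc. ICALP*.

Dhillon, I. and Tropp, J. (2007), "Matrix nearness problems with Bregman divergences," *SIAM J. Matrix Anal. Appl.*, 29, 1120–1146.

Georgiou, T. (2003), "Structured covariances and related approximation questions," in *Directions in Mathematical Systems Theory and Optimization*, Springer.

Kelner, J., Koehler, F., Meka, R., and Moitra, A. (2020), "Learning some popular Gaussian graphical models without condition number bounds," *Adv. Neural Inf. Process. Syst.*

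Liu, H., Wang, L., and Zhao, T. (2014), "Sparse covariance matrix estimation with eigenvalue constraints," *J. Comput. Graph. Statist.*, 23, 439–459.

Marcus, A., Spielman, D., and Srivastava, N. (2015), "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, 182, 307–325.

Nourdin, I. and Poly, G. (2013), "Convergence in total variation on Wiener chaos," *Stochastic Process. Appl.*, 123, 651–674.

Nussbaum, M. and Szkoła, A. (2009), "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, 37, 1040–1057.

Powers, R. and Størmer, E. (1970), "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, 16, 1–33.

Rigollet, P. and Tsybakov, A. (2012), "Estimation of covariance matrices under sparsity constraints," arXiv:1205.1210.

Rothman, A. (2012), "Positive definite estimators of large covariance matrices," *Biometrika*, 99, 733–740.

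Rothman, A., Levina, E., and Zhu, J. (2009), "Generalized thresholding of large covariance matrices," *J. Amer. Statist. Assoc.*, 104, 177–186.

Rudelson, M. and Vershynin, R. (2013), "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 18, no. 82.

van de Geer, S. (2000), *Empirical Processes in M-Estimation*, Cambridge University Press.

Xiao, L. (2010), "Dual averaging methods for regularized stochastic learning and online optimization," *J. Mach. Learn. Res.*, 11, 2543–2596.

Xue, L., Ma, S., and Zou, H. (2012), "Positive-definite $\ell_1$-penalized estimation of large covariance matrices," *J. Amer. Statist. Assoc.*, 107, 1480–1491.

Zwiernik, P. (2023), "Entropic covariance models," arXiv:2306.03590.
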